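# THE EXACT SOLVABILITY THRESHOLD FOR GENERALIZED NONLINEAR MIXED QUASI-VARIATIONAL INEQUALITIES INVOLVING MAXIMAL η-MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine exactly which Lipschitz and monotonicity constants guarantee a solution of the inclusion $0\in N(x,y)+M(g(u),z)$, $x\in Su$, $y\in Tu$, $z\in Gu$, studied by Jin in real Hilbert spaces. Under a necessary angle condition there is an explicit threshold for the dependence of $M$ on $u$ through $G$. Below the threshold a solution exists and a resolvent algorithm converges linearly. At the threshold a solution still exists if $G$ has bounded range, without any compactness assumption. Examples in the plane show that neither range of constants can be enlarged. For the critical case we prove that every nonexpansive multivalued self-mapping of a nonempty bounded closed convex subset of a Hilbert space has a fixed point, assuming only that its values are nonempty and closed.

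*Key words and phrases:* Quasi-variational inclusion, Maximal η-monotone mapping, Multivalued nonexpansive mapping, Sharp constant, Linear convergence.

*Mathematics Subject Classification.* 49J40; 47H10; 47H04.

## 1. INTRODUCTION

In a quasi-variational inequality the constraint depends on the unknown, and existence theorems without compactness usually require this dependence to be weak. Suppose that the operator is $r$-strongly monotone and $L$-Lipschitz continuous, and that the projection onto the constraint set is $\kappa$-Lipschitz continuous in the parameter. Noor and Oettli [17] proved solvability for $\kappa<1-\sqrt{1-r^2/L^2}$. Nesterov and Scrimali [16] improved this to $\kappa<r/L$, and Wachsmuth [20] showed by a linear example in the plane that their bound is sharp. Translated maximal monotone operators are treated in [21], and a splitting method for state-dependent inclusions in [2]. Weaker conditions are available under additional structure, such as a convex potential [20, 21] or a strongly monotone pair of mappings [1].

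Jin [7] considered a much wider problem, with three multivalued mappings, a nonlinear inner mapping $g$, and a maximal η-monotone mapping in the sense of Huang and Fang [6]. The main result there, [7, Theorem 4.1], gives existence and convergence under a sufficient inequality among the constants. Sufficient conditions for other classes of operators and for systems were obtained, for example, in [10, 13]. The proof in [7] uses Nadler's iteration [15], which needs a strict contraction. For multivalued mappings that are only nonexpansive, the fixed point theorems of Markin [14], Lami Dozo [9] and Lim [11] require compact values.

Our aim is to find the exact range of constants for Jin's problem and to decide what happens on its boundary. Theorem 4.1 gives existence and linear convergence below an explicit threshold, under a weaker monotonicity hypothesis than that of [7]. Theorem 4.5 gives existence at the threshold under a boundedness condition. Theorem 4.6 shows that these ranges are optimal. The critical case rests on Theorem 4.4, which removes the compactness of the values from the theorems of Markin, Lami Dozo and Lim in Hilbert space, without assuming that the values are convex. We know of no earlier proof of that result.

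## 2. PRELIMINARIES

Throughout, $H\ne\{0\}$ is a real Hilbert space, $CB(H)$ is the set of its nonempty closed bounded subsets, and $\mathcal H$ is the Hausdorff distance. We write $P_C$ for the projection onto a closed convex set $C$. Given $\eta,N:H\times H\to H$, $g:H\to H$, $S,T,G:H\to CB(H)$ and $M:H\times H\to2^H$, the problem of [7] asks for $u\in H$, $x\in Su$, $y\in Tu$ and $z\in Gu$ with

$$0\in N(x,y)+M(g(u),z).\tag{2.1}$$

The following special cases have $\eta(u,v)=u-v$, $g=I$, $N(x,y)=x$ and single-valued $S,G$.

(I) If $M(\cdot,z)$ is the normal cone mapping of a closed convex set depending on $z$, then (2.1) is the quasi-variational inequality of [16, 20].

(II) If $M(v,z)=M_0(v-z)$ with $M_0$ maximal monotone, then (2.1) is the inclusion of [21].

**Definition 2.1.** The mapping $\eta$ is *δ-strongly monotone* and *τ-Lipschitz continuous* if, for all $u,v\in H$,

$$\langle\eta(u,v),u-v\rangle\ge\delta\|u-v\|^2,\qquad\|\eta(u,v)\|\le\tau\|u-v\|.$$

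A mapping $M_0:H\to2^H$ is *maximal η-monotone* if $\langle m-m',\eta(v,v')\rangle\ge0$ whenever $m\in M_0v$ and $m'\in M_0v'$, and $(I+\sigma M_0)(H)=H$ for every $\sigma>0$.

**Definition 2.2.** A multivalued mapping $F$ on $H$ with nonempty bounded values is

(i) *$k$-Lipschitz continuous* if $\mathcal H(Fu,Fu')\le k\|u-u'\|$ for all $u,u'$, and *nonexpansive* if this holds with $k=1$;

(ii) *$r$-strongly monotone* if $\langle f'-f,u'-u\rangle\ge r\|u'-u\|^2$ for all $u,u'$, $f\in Fu$ and $f'\in Fu'$;

(iii) *relaxed $r$-strongly monotone* if, for all $u,u'$ and $f\in Fu$, the inequality in (ii) holds for some $f'\in Fu'$.

Property (iii) is the relaxed one-sided Lipschitz condition for $-F$; see [4, 18].

Put $J_\sigma^z=(I+\sigma M(\cdot,z))^{-1}$. Our hypotheses are as follows.

**(H1)** $\eta$ is δ-strongly monotone and τ-Lipschitz continuous, each $M(\cdot,z)$ is maximal η-monotone, and for one fixed $\rho>0$,

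$$\|J_\rho^z(w)-J_\rho^{z'}(w)\|\le\kappa\|z-z'\|\qquad(w,z,z'\in H).\tag{2.2}$$

**(H2)** $g$ is ν-strongly monotone and μ-Lipschitz continuous.

**(H3)** $S,T,G$ are Lipschitz continuous with constants $\alpha,\beta,\gamma$, and $N$ is Lipschitz continuous in its two arguments with constants $\xi,\zeta$.

**(H4)** For each $y$, the mapping $u\mapsto N(Su,y)$ has closed convex values and is relaxed $r$-strongly monotone.

All constants are positive, except that $\beta=0$ is allowed. The hypotheses force $\delta\le\tau$, $\nu\le\mu$ and $r\le\xi\alpha$, and we always assume these relations. Set

$$L=\xi\alpha,\qquad b=\zeta\beta,\qquad\omega=\arccos\frac\delta\tau,\qquad\varphi_1=\arccos\frac\nu\mu,\qquad\varphi_2=\arccos\frac rL,$$

and let $\Theta=\omega+\varphi_1+\varphi_2$ and $\psi=\pi/2+\omega$. The *angle condition* is

$$b<L\cos\Theta.\tag{2.3}$$

It implies $\Theta<\pi/2$. When it holds, we define the *threshold*

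$$K=\inf_{t\ge0}\frac{E(t)-bt}{D(t)},\tag{2.4}$$

where

$$\begin{aligned}E(t)&=|\mu+Lte^{i(\pi/2+\Theta)}|=\sqrt{\mu^2-2\mu Lt\sin\Theta+L^2t^2},\\ D(t)&=|1+te^{i\psi}/\rho|=\sqrt{1-2(t/\rho)\sin\omega+(t/\rho)^2}.\end{aligned}$$

Since $E(t)\ge Lt\cos\Theta$, the quotient in (2.4) extends to a positive continuous function on $[0,\infty]$, with end values $\mu$ and $\rho(L-b)$. It therefore attains its minimum at some $t_0\in[0,\infty]$, and

$$0<K\le\min\{\mu,\rho(L-b)\}.\tag{2.5}$$

**Definition 2.3.** A pair $(p_1,p_2)\in H\times H$ is *admissible* if $\langle p_1,p_2\rangle\ge-\sin\omega\,\|p_1\|\|p_2\|$.

Admissibility is preserved by exchanging the two vectors, by multiplying either by a positive number, and by applying one linear isometry to both. Completing the square shows that an admissible pair satisfies

$$\|p_1+p_2\|\ge\cos\omega\,\|p_1\|.\tag{2.6}$$

**Lemma 2.1.** *Assume (H1). If $m\in M(v,z)$ and $m'\in M(v',z)$, then $(v-v',m-m')$ is admissible.*

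*Proof.* We may assume that both vectors are nonzero. The vector $\eta(v,v')$ makes an angle of at most $\omega$ with $v-v'$, and of at most $\pi/2$ with $m-m'$. So the angle between these two vectors is at most $\pi/2+\omega$. □

Together with (2.6), this recovers the result of [6] that every $J_\sigma^z$ is single-valued and $(\tau/\delta)$-Lipschitz continuous.

**Lemma 2.2.** *Assume (H3).*

(1) *If each mapping $u\mapsto N(Su,y)$ is $r$-strongly monotone, as assumed in [7], then it is single-valued. In particular, (H4) holds.*

(2) *If (H4) holds, then for all $c>0$ and $u,u',y,y'\in H$,*

$$\mathcal H\big(cu-N(Su,y),\,cu'-N(Su',y')\big)\le\sqrt{c^2-2cr+L^2}\,\|u-u'\|+\zeta\|y-y'\|.$$

*Proof.* Fix $y$. The mapping $Fu=N(Su,y)$ has bounded values and is $L$-Lipschitz continuous.

(1) This observation is due to Liu and Li [12]. Given $f,f'\in Fu$, choose $f_t\in F(u+t(f-f'))$ with $f_t\to f'$ as $t\downarrow0$. Monotonicity gives $\langle f_t-f,f-f'\rangle\ge0$, and the limit yields $f=f'$.

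(2) It suffices to treat $y'=y$. For a unit vector $p$, let $h(v)=\sup_{f\in Fv}\langle f,p\rangle$. Then $h$ is $L$-Lipschitz continuous, and (H4) gives $h(v+tp)\ge h(v)+rt$ for $t\ge0$. Restrict $h$ to the span of $u,u',p$ and mollify it. The resulting smooth functions $h_\varepsilon$ satisfy $\|\nabla h_\varepsilon\|\le L$ and $\langle\nabla h_\varepsilon,p\rangle\ge r$. Hence $\|\nabla h_\varepsilon-cp\|^2\le c^2-2cr+L^2$, and in the limit

$$|h(u)-c\langle u,p\rangle-h(u')+c\langle u',p\rangle|\le\sqrt{c^2-2cr+L^2}\,\|u-u'\|.$$

The Hausdorff distance between closed bounded convex sets is the uniform distance between their support functions on the unit sphere. Taking the supremum over $p$ proves the assertion. □

## 3. ITERATIVE ALGORITHMS

For every $\sigma>0$, the definition of the resolvent shows that (2.1) is equivalent to

$$g(u)=J_\sigma^z\big(g(u)-\sigma N(x,y)\big).\tag{3.1}$$

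In [7] the parameter $\sigma$ is the number $\rho$ of (2.2). We choose it separately, by means of the next lemma.

**Lemma 3.1.** *Assume (2.3). There are $a,c>0$ and weights $\theta_1,\theta_2\ge0$, $\theta_3>0$ with sum $1$ that have the following properties. Put*

$$R_1=\sqrt{a^2-2a\nu+\mu^2},\qquad R_2=\sqrt{c^2-2cr+L^2}+b.$$

*For $j=1,2$, we have $\theta_j=0$ if and only if $R_j=0$. For every admissible pair $(p_1,p_2)$ and all $s_1,s_2,s_3\ge0$,*

$$R_1s_1\|p_1\|+R_2s_2\|p_2\|+Ks_3\Big\|p_1+\frac{p_2}\rho\Big\|\le\Big(\sum_{j=1}^3\theta_js_j^2\Big)^{1/2}\|ap_1+cp_2\|.\tag{3.2}$$

*Proof.* **Case 1: $0<t_0<\infty$.** Define four angles in $(0,\pi)$ by

$$A=\arg\big(\mu+Lt_0e^{i(\pi/2+\Theta)}\big),\quad B=\frac\pi2+\Theta-A,\quad A'=\arg\Big(1+\frac{t_0}\rho e^{i\psi}\Big),\quad B'=\psi-A'.$$

Then $\mu\sin A=Lt_0\sin B$, and

$$\begin{aligned}E(t_0)&=\mu\cos A+Lt_0\cos B,&E'(t_0)&=L\cos B,\\ D(t_0)&=\cos A'+(t_0/\rho)\cos B',&D'(t_0)&=\rho^{-1}\cos B'.\end{aligned}$$

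The function $E(t)-bt-KD(t)$ and its derivative vanish at $t_0$. Therefore

$$\mu\cos A=K\cos A',\qquad L\cos B=b+\frac K\rho\cos B'.\tag{3.3}$$

Since $K\le\mu$, the first equation gives $\mu\sin A\ge K\sin A'$.

We claim that $A>\varphi_1$ and $B>\varphi_2$. If $A\le\varphi_1$, then $B\ge\psi>B'$ and $\cos B\le0$. By (2.5),

$$(K/\rho)\cos B'>(K/\rho)\cos B\ge L\cos B,$$

contrary to (3.3). Likewise, $B\le\varphi_2$ would give $A\ge\psi>A'$ and $K\cos A'>K\cos A\ge\mu\cos A$. This proves the claim.

We may now define

$$a=\frac{\mu\sin A}{\sin(A-\varphi_1)},\qquad c=\frac{L\sin B}{\sin(B-\varphi_2)}.$$

The number $ae^{i(A-\varphi_1)}-\mu e^{iA}$ equals $\mu\sin\varphi_1/\sin(A-\varphi_1)\ge0$, and its modulus is $R_1$. The same computation applies to $c$. Thus

$$ae^{i(A-\varphi_1)}=\mu e^{iA}+R_1,\qquad ce^{i(B-\varphi_2)}=Le^{iB}+R_2-b.\tag{3.4}$$

Since $(A-\varphi_1)+(B-\varphi_2)=\psi$ and $\mu\sin A=Lt_0\sin B$, it follows that

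$$a+ct_0e^{i\psi}=h_0e^{i(A-\varphi_1)},\qquad h_0=R_1+R_2t_0+KD(t_0).$$

For an admissible pair,

$$\Omega:=\frac2{t_0}\langle p_1,p_2\rangle+\sin\omega\Big(\|p_1\|^2+\frac{\|p_2\|^2}{t_0^2}\Big)\ge0.$$

If $k_1,k_2,h>0$ and $k_1+k_2t_0e^{i\psi}=he^{i\vartheta}$, then

$$\frac{\|k_1p_1+k_2p_2\|^2}h=k_1\cos\vartheta\,\|p_1\|^2+\frac{k_2\cos(\psi-\vartheta)}{t_0}\|p_2\|^2+\frac{k_1\sin\vartheta}{\sin\psi}\,\Omega.$$

To check this, compare coefficients using

$$h\cos\vartheta=k_1-k_2t_0\sin\omega,\quad h\cos(\psi-\vartheta)=k_2t_0-k_1\sin\omega,\quad h\sin\vartheta=k_2t_0\sin\psi.$$

Apply the identity to $(k_1,k_2)=(a,c)$ and subtract $K$ times the identity for $(1,1/\rho)$. By (3.3) and (3.4),

$$\frac{\|ap_1+cp_2\|^2}{h_0}=R_1\|p_1\|^2+\frac{R_2}{t_0}\|p_2\|^2+\frac K{D(t_0)}\Big\|p_1+\frac{p_2}\rho\Big\|^2+\frac{\mu\sin A-K\sin A'}{\sin\psi}\,\Omega.$$

The last term is nonnegative. The Cauchy–Schwarz inequality now gives (3.2) with

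$$(\theta_1,\theta_2,\theta_3)=h_0^{-1}\big(R_1,\ R_2t_0,\ KD(t_0)\big).$$

**Case 2: $t_0=0$.** Here $K=\mu\le\rho L$. The derivative of $E(t)-bt-KD(t)$ at $0$ is $(\mu/\rho)\sin\omega-L\sin\Theta-b$, and it must be nonnegative. This forces $b=0$, $\Theta=\omega$ and $(\rho L-\mu)\sin\omega=0$. Take $a=\mu$, $c=L$ and $\theta_3=1$. Then $R_1=R_2=0$, and (3.2) follows from

$$\|\mu p_1+Lp_2\|^2-\mu^2\Big\|p_1+\frac{p_2}\rho\Big\|^2=2\mu\Big(L-\frac\mu\rho\Big)\langle p_1,p_2\rangle+\Big(L^2-\frac{\mu^2}{\rho^2}\Big)\|p_2\|^2\ge0.$$

**Case 3: $t_0=\infty$.** Here $K=\rho(L-b)\le\mu$. The function

$$\Phi(s)=|\mu s+Le^{i(\pi/2+\Theta)}|-b-K|s+e^{i\psi}/\rho|$$

is nonnegative for $s\ge0$ and vanishes at $0$. Hence $\Phi'(0)=K\sin\omega-\mu\sin\Theta\ge0$. This forces $\Theta=\omega$, $(\mu-K)\sin\omega=0$ and $\Phi'(0)=0$. Consequently $\Phi''(0)=(\mu^2/L-K\rho)\cos^2\omega\ge0$.

Take $a=\mu$ and $c=L$, so that $R_1=0$ and $R_2=b$. Then

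$$\|\mu p_1+Lp_2\|^2-bL\|p_2\|^2-K\rho L\Big\|p_1+\frac{p_2}\rho\Big\|^2=(\mu^2-K\rho L)\|p_1\|^2+2L(\mu-K)\langle p_1,p_2\rangle\ge0.$$

The Cauchy–Schwarz inequality gives (3.2) with the weights $(0,\,b/L,\,K/(\rho L))$. □

From now on we fix these parameters and put $\sigma=a/c$. By (H2), the mapping $aI-g$ is $R_1$-Lipschitz continuous. Define

$$U(w_1,w_2,z)=a^{-1}\big[w_1+J_\sigma^z(\sigma w_2-w_1)\big].$$

For all $u,f,z\in H$ we then have

$$U\big(au-g(u),\,cu-f,\,z\big)=u-a^{-1}\big[g(u)-J_\sigma^z(g(u)-\sigma f)\big].\tag{3.5}$$

**Lemma 3.2.** *Assume (H1) and (2.3). Let $s_1,s_2,s_3\ge0$ satisfy $\|w_1-w_1'\|\le R_1s_1$, $\|w_2-w_2'\|\le R_2s_2$ and $\kappa\|z-z'\|\le Ks_3$. Then*

$$\|U(w_1,w_2,z)-U(w_1',w_2',z')\|^2\le\theta_1s_1^2+\theta_2s_2^2+\theta_3s_3^2.$$

*Proof.* Let $\Delta$ denote an unprimed quantity minus the primed one. Write $\sigma w_2-w_1=v+\sigma m$ with $m\in M(v,z)$, and define $v',m'$ in the same way. Put $e=J_\rho^z(v'+\rho m')-v'$. Since $v'=J_\rho^{z'}(v'+\rho m')$, condition (2.2) gives $\|e\|\le Ks_3$. Moreover, $m'-e/\rho\in M(v'+e,z)$. By Lemma 2.1, the vectors

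$$X=\Delta v-e,\qquad Y=\sigma(\Delta m+e/\rho)$$

form an admissible pair. They satisfy

$$W:=X+Y=\sigma\Delta w_2-\Delta w_1-(1-\sigma/\rho)e,\qquad a\,\Delta U=\Delta w_1+X+e.$$

Let $p$ be a unit vector. We claim that there is $\chi\in H$ such that $(p-\chi,\chi)$ is admissible and $\langle p,X\rangle=\langle\chi,W\rangle$. If $W=0$, then $X=0$ by (2.6), and we take $\chi=0$. Otherwise, let $O$ be a self-adjoint linear isometry with $OW=\|W\|p$, namely the identity or a reflection in a hyperplane. Then $\chi=OX/\|W\|$ has both properties, because $p-\chi=OY/\|W\|$.

The pair $p_1=p-\chi$, $p_2=\sigma\chi$ is admissible, $ap_1+cp_2=ap$, and

$$a\langle p,\Delta U\rangle=\langle p_1,\Delta w_1\rangle+\langle p_2,\Delta w_2\rangle+\langle p_1+p_2/\rho,\,e\rangle.$$

By (3.2), the right side is at most $a(\sum_j\theta_js_j^2)^{1/2}$. Take the supremum over $p$. □

**Algorithm 3.1.** Fix $0<\lambda\le1/a$ and put $\varepsilon_n=1/(n+1)$. Start from any $u_0\in H$, $x_0\in Su_0$, $y_0\in Tu_0$ and $z_0\in Gu_0$. For $n\ge0$, set

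$$u_{n+1}=u_n-\lambda\big[g(u_n)-J_\sigma^{z_n}\big(g(u_n)-\sigma N(x_n,y_n)\big)\big].$$

Choose $x_{n+1}\in Su_{n+1}$ so that $N(x_{n+1},y_n)$ is the point of $N(Su_{n+1},y_n)$ nearest to $N(x_n,y_n)+c(u_{n+1}-u_n)$. Following Nadler [15], choose $y_{n+1}\in Tu_{n+1}$ and $z_{n+1}\in Gu_{n+1}$ with

$$\|y_{n+1}-y_n\|\le(1+\varepsilon_n)\mathcal H(Tu_{n+1},Tu_n),\qquad\|z_{n+1}-z_n\|\le(1+\varepsilon_n)\mathcal H(Gu_{n+1},Gu_n).$$

**Remark 3.3.** Under the hypotheses of [7], Lemma 2.2(1) shows that every $x_{n+1}\in Su_{n+1}$ is allowed. If $x_{n+1}$ is also chosen by Nadler's rule, we obtain the iteration of [7, Algorithm 3.1] with $\sigma$ in place of $\rho$.

## 4. MAIN RESULTS

We begin below the threshold.

**Theorem 4.1.** *Assume (H1)–(H4), (2.3) and $\kappa\gamma<K$. Put*

$$q_0=\sqrt{1-\theta_3\big(1-\kappa^2\gamma^2/K^2\big)},\qquad q=1-a\lambda(1-q_0)<1.$$

*For any sequences generated by Algorithm 3.1, there is a solution $(u^*,x^*,y^*,z^*)$ of (2.1) such that*

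$$u_n\to u^*,\qquad y_n\to y^*,\qquad z_n\to z^*,\qquad N(x_n,y_n)\to N(x^*,y^*),$$

*with errors $O(\bar q^{\,n})$ for every $\bar q\in(q,1)$. In the situation of Remark 3.3, with $x_n$ chosen by Nadler's rule, one can take $x^*=\lim x_n$.*

*Proof.* Write $f_n=N(x_n,y_n)$ and $d_n=\|u_{n+1}-u_n\|$. By Lemma 2.2(2) and the choice of $x_{n+1}$,

$$\|N(x_{n+1},y_n)-f_n-c(u_{n+1}-u_n)\|\le(R_2-b)d_n.$$

Also $\|f_{n+1}-N(x_{n+1},y_n)\|\le(1+\varepsilon_n)bd_n$. Hence

$$\|(cu_{n+1}-f_{n+1})-(cu_n-f_n)\|\le(1+\varepsilon_n)R_2d_n.\tag{4.1}$$

Let $U_n=U(au_n-g(u_n),cu_n-f_n,z_n)$. Lemma 3.2, with $s_1=s_2=(1+\varepsilon_n)d_n$ and $s_3=s_1\kappa\gamma/K$, gives

$$\|U_{n+1}-U_n\|\le(1+\varepsilon_n)q_0d_n.$$

By (3.5), $u_{n+1}=(1-a\lambda)u_n+a\lambda U_n$. Therefore $d_{n+1}\le(q+\varepsilon_n)d_n$, and $d_n=O(\bar q^{\,n})$.

By the selection rules and (4.1), the increments of $y_n$, $z_n$ and $f_n$ are $O(d_n)$. So the four sequences converge at the stated rate, to limits $u^*,y^*,z^*,f^*$. Since

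$$d(f_n,N(Su^*,y^*))\le L\|u_n-u^*\|+\zeta\|y_n-y^*\|$$

and $N(Su^*,y^*)$ is closed, we have $f^*=N(x^*,y^*)$ for some $x^*\in Su^*$. Similarly $y^*\in Tu^*$ and $z^*\in Gu^*$. If $x_n$ obeys Nadler's rule, its increments are also $O(d_n)$, and its limit serves as $x^*$.

Finally, let $v_n=J_\sigma^{z_n}(g(u_n)-\sigma f_n)$ and $m_n=(g(u_n)-v_n)/\sigma-f_n\in M(v_n,z_n)$. As $\|g(u_n)-v_n\|=d_n/\lambda$, we have $v_n\to g(u^*)$ and $m_n\to-f^*$. By (2.2) and Lemma 2.1, $J_\rho^z(w)$ is jointly continuous in $(z,w)$. Passing to the limit in $v_n=J_\rho^{z_n}(v_n+\rho m_n)$ gives $-f^*\in M(g(u^*),z^*)$. □

**Remark 4.2.** If $S,T,G$ are single-valued, the same estimate shows that one step of the algorithm is a $q$-contraction of $H$. The solution is then unique. If errors $e_n$ are added to the steps, the perturbed sequence converges to $u^*$ if and only if $e_n\to0$.

For $\kappa\gamma=K$ the contraction is lost, and we need a fixed point theorem for nonexpansive mappings. The next lemma places a solution of a regularized problem in a prescribed half-space.

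**Lemma 4.3.** *Let $X$ be a real Hilbert space, let $\Psi:X\to CB(X)$ be nonexpansive, and let $\Lambda:X\to X$ be Lipschitz continuous and strongly monotone. If $x_0+\Lambda x_0+w\in\Psi x_0$, then there is $x\in X$ with*

$$x+\Lambda x\in\Psi x,\qquad\langle x-x_0,w\rangle\ge0.$$

*Proof.* We may assume $w\ne0$. Let $m>0$ and $\ell$ be the monotonicity and Lipschitz constants of $\Lambda$, and let $\Pi=\{x:\langle x-x_0,w\rangle\ge0\}$. For $v\in X$, let $Rv\in\Pi$ be the unique solution of the strongly monotone variational inequality

$$\langle Rv+\Lambda Rv-v,\ x-Rv\rangle\ge0\qquad(x\in\Pi).$$

Then $R$ is $(1+m)^{-1}$-Lipschitz continuous, $R(x+\Lambda x)=x$ for $x\in\Pi$, and $v-Rv-\Lambda Rv$ is a nonpositive multiple of $w$. Put

$$k=\frac{1+m/2}{1+m}<1,\qquad C_0=\frac{2+\ell}{1-k}>1.$$

Suppose that $x\in\Pi$, $s\ge0$ and $y:=x+\Lambda x+sw\in\Psi x$. We construct $x'\in\Pi$ and $s'$ with

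$$x'+\Lambda x'+s'w\in\Psi x',\qquad0\le s'\le(1-C_0^{-1})s,\qquad\|x'-x\|\le s\|w\|.\tag{4.2}$$

Let $h=s/C_0$, $v_0=x$ and $y_0=y$. Set $v_{j+1}=R(y_j-(s-h)w)$, and choose $y_{j+1}\in\Psi v_{j+1}$ with

$$\|y_{j+1}-y_j\|\le(1+m/2)\|v_{j+1}-v_j\|.$$

Since $v_0=R(y_0-sw)$, we have $\|v_1-v_0\|\le h\|w\|/(1+m)$. By induction, both $\|v_{j+1}-v_j\|$ and $\|y_{j+1}-y_j\|$ are at most $k^jh\|w\|$. Thus $v_j\to x'\in\Pi$ and $y_j\to y'\in\Psi x'$, where

$$x'=R(y'-(s-h)w),\qquad\max\{\|x'-x\|,\|y'-y\|\}\le\frac{h\|w\|}{1-k}.$$

The first relation gives $y'=x'+\Lambda x'+s'w$ for some $s'\le s-h$. The second gives $\|x'-x\|\le s\|w\|$ and

$$(s-s')\|w\|\le\|y'-y\|+(1+\ell)\|x'-x\|\le C_0h\|w\|=s\|w\|.$$

Hence $s'\ge0$, and (4.2) is proved.

Start from $(x,s)=(x_0,1)$ and repeat this construction. The numbers $s$ tend to zero geometrically, so the points converge to some $x\in\Pi$. The graph of $\Psi$ is closed, and therefore $x+\Lambda x\in\Psi x$. □

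In the next proof, the use of a minimal convex set goes back to Kirk [8]. The combination of half-spaces with small slices was suggested by the games studied by Deville and Matheron [3]. We use Edelstein's theorem [5]: if $C$ is a nonempty closed bounded subset of a uniformly convex Banach space, then the points that have a farthest point in $C$ are dense.

**Theorem 4.4.** *Let $X$ be a real Hilbert space and let $\Psi:X\to CB(X)$ be nonexpansive. If the set*

$$\{x\in X:\ tx\in\Psi x\text{ for some }t>1\}\tag{4.3}$$

*is bounded, then $\Psi$ has a fixed point. In particular, if $C\subset X$ is nonempty, bounded, closed and convex, then every nonexpansive mapping $C\to CB(C)$ has a fixed point.*

*Proof.* In Steps 1–3 we assume that $\Psi(X)$ is bounded.

**Step 1.** Call a nonempty bounded closed convex set *transversal* if it meets every set

$$\Pi(x,y)=\{u\in X:\langle u-x,y-x\rangle\ge0\},\qquad x\in X,\ y\in\Psi x.$$

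The closed convex hull of $\Psi(X)$ is transversal, because $y\in\Pi(x,y)$. By weak compactness, the intersection of a chain of transversal sets is transversal. Zorn's lemma provides a minimal transversal set $C$. For $\varepsilon>0$ put

$$Z_\varepsilon=\{u\in C:d(u,\Psi u)\le\varepsilon\}.$$

This set is closed, since $u\mapsto d(u,\Psi u)$ is $2$-Lipschitz continuous.

**Step 2.** We show that $\overline{\operatorname{conv}}\,Z_\varepsilon=C$. Fix $x_0\in X$ and $y_0\in\Psi x_0$. For $0<t<1$ define

$$\Lambda_t=t(I-P_C)+t^2I,\qquad w_t=y_0-x_0-\Lambda_tx_0.$$

The mapping $\Lambda_t$ is Lipschitz continuous and strongly monotone. Lemma 4.3 gives $x_t$ with

$$y_t:=x_t+\Lambda_tx_t\in\Psi x_t,\qquad\langle x_t-x_0,w_t\rangle\ge0.\tag{4.4}$$

Monotonicity of $\Lambda_t$ implies $\|x_t\|\le\|y_t-\Lambda_t0\|$. So the points $x_t$ are bounded, and $\Lambda_tx_t\to0$ as $t\downarrow0$.

Since $C$ is transversal, some $v_t\in C$ satisfies $\langle v_t-x_t,\Lambda_tx_t\rangle\ge0$. On the other hand, $\langle v_t-x_t,x_t-P_Cx_t\rangle\le-d(x_t,C)^2$. Therefore

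$$d(x_t,C)^2\le t\langle v_t-x_t,x_t\rangle\to0.$$

For $u_t=P_Cx_t$ it follows that

$$d(u_t,\Psi u_t)\le2\|u_t-x_t\|+\|\Lambda_tx_t\|\to0.$$

Thus $u_t\in Z_\varepsilon$ for small $t$. Let $u$ be a weak cluster point of $u_t$ as $t\downarrow0$. Then $u\in\overline{\operatorname{conv}}\,Z_\varepsilon$. Since $w_t\to y_0-x_0$ in norm, (4.4) gives $u\in\Pi(x_0,y_0)$.

As $(x_0,y_0)$ was arbitrary, $\overline{\operatorname{conv}}\,Z_\varepsilon$ is transversal. By minimality it equals $C$.

**Step 3.** By Edelstein's theorem, there are $o\in X$ and $x^*\in C$ such that $\|u-o\|\le\|x^*-o\|$ for all $u\in C$. Expanding the square gives

$$\|u-x^*\|^2\le2\langle x^*-u,x^*-o\rangle\qquad(u\in C).$$

The right side is affine and continuous in $u$, and it vanishes at $x^*\in\overline{\operatorname{conv}}\,Z_\varepsilon$. Its infimum over $Z_\varepsilon$ is therefore zero. Hence $x^*$ belongs to the closed set $Z_\varepsilon$. This holds for every $\varepsilon>0$, so $x^*\in\Psi x^*$.

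**Step 4.** In the general case, choose $R>0$ so that the set (4.3) lies in the open ball of radius $R$ about $0$. Let $P$ be the projection onto the corresponding closed ball. The mapping $x\mapsto\overline{P(\Psi x)}$ is nonexpansive and has bounded range, so it has a fixed point $x$.

Choose $y_n\in\Psi x$ with $Py_n\to x$. Then $y_n=t_nPy_n$, where $t_n=\max\{1,\|y_n\|/R\}$ is bounded. Along a subsequence, $t_n\to t\ge1$, and so $tx\in\Psi x$. If $t>1$, then $\|x\|=R$, contrary to the choice of $R$. Thus $x\in\Psi x$.

For the last assertion, compose the given mapping with the projection onto its domain. □

We can now solve (2.1) at the threshold. The set of values of (3.5) over all $x\in Su$, $y\in Tu$, $z\in Gu$, with $f=N(x,y)$, need not be closed. For this reason we apply Theorem 4.4 in a product space.

**Theorem 4.5.** *Assume (H1)–(H4), (2.3) and $\kappa\gamma=K$. If either $G(H)$ or $\bigcup_{z\in H}\operatorname{Dom}M(\cdot,z)$ is bounded, then (2.1) has a solution.*

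*Proof.* For $\mathbf w=(w_1,w_2,z,y)\in H^4$, put $u=U(w_1,w_2,z)$ and

$$\Psi\mathbf w=\{au-g(u)\}\times\big(cu-N(Su,y)\big)\times Gu\times Tu.$$

These sets are nonempty, closed and bounded. By (3.5) and (3.1), every fixed point of $\Psi$ yields a solution of (2.1). If $R_1,R_2,\beta>0$, let $X=H^4$ with the Hilbert norm

$$\|\mathbf w\|_X^2=\theta_1\frac{\|w_1\|^2}{R_1^2}+\theta_2\frac{\|w_2\|^2}{R_2^2}+\theta_3\frac{\|z\|^2}{\gamma^2}+\theta_4\frac{\|y\|^2}{\beta^2},\qquad\theta_4=\frac{\theta_2b}{R_2}.$$

If one of these constants vanishes, we freeze the corresponding coordinate and omit it from $X$, as follows.

- If $R_1=0$, then $au-g(u)$ is constant, and we fix $w_1$ at that value.
- If $\beta=0$, then $T$ is constant. We fix $y\in T0$ and put $\theta_4=0$.
- If $R_2=0$, then $\beta=0$, and $cu-N(Su,y)$ is independent of $u$ by Lemma 2.2. We fix $w_2$ in this set.

Each omitted coordinate has weight zero.

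To see that $\Psi$ is nonexpansive, take $\mathbf w,\mathbf w'\in X$ and put

$$s_1=\frac{\|w_1-w_1'\|}{R_1},\quad s_2=\frac{\|w_2-w_2'\|}{R_2},\quad s_3=\frac{\|z-z'\|}\gamma,\quad s_4=\frac{\|y-y'\|}\beta,$$

with $s_j=0$ for an omitted coordinate. Let $d=\|u-u'\|$. Since $\kappa\gamma=K$, Lemma 3.2 gives $d^2\le\sum_{j=1}^3\theta_js_j^2$. The Hausdorff distances between corresponding factors of $\Psi\mathbf w$ and $\Psi\mathbf w'$ are at most

$$R_1d,\qquad(R_2-b)d+bs_4,\qquad\gamma d,\qquad\beta d.$$

Using convexity of the square for the second factor, we obtain

$$\begin{aligned}\mathcal H(\Psi\mathbf w,\Psi\mathbf w')^2&\le\theta_1d^2+\big[(\theta_2-\theta_4)d^2+\theta_4s_4^2\big]+\theta_3d^2+\theta_4d^2\\&=d^2+\theta_4s_4^2\le\|\mathbf w-\mathbf w'\|_X^2.\end{aligned}$$

It remains to bound the set (4.3). Let $t\mathbf w\in\Psi\mathbf w$ in $X$, with $t>1$. Below, $C$ denotes constants independent of $t$ and $\mathbf w$. The Lipschitz estimates give

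$$\|w_1\|\le R_1\|u\|+C,\qquad\|y\|\le\beta\|u\|+C,\qquad\|z\|\le\gamma\|u\|+C,$$

and then $\|w_2\|\le R_2\|u\|+C$ by Lemma 2.2. So it suffices to bound $u$.

If $G(H)$ is bounded, then $\|z\|\le C$. Comparing $\mathbf w$ with the origin of $X$ in Lemma 3.2, we get $\|u\|\le\sqrt{1-\theta_3}\,\|u\|+C$. This bounds $u$, because $\theta_3>0$.

If the union of the domains is bounded, then $au-w_1=J_\sigma^z(\sigma w_2-w_1)$ is bounded. Moreover, $au-w_1=(1-s)au+sg(u)$, where $s=1/t$, or $s=1$ if $w_1$ is frozen. Taking the inner product with $u$ gives

$$\min\{a,\nu\}\|u\|\le\|au-w_1\|+\|g(0)\|\le C.$$

In both cases Theorem 4.4 applies. □

We now show that the threshold is exact. The construction extends the idea of the planar example in [20, Theorem 3.6]. Operators are modelled by complex numbers, as in [19].

**Theorem 4.6.** *Let the constants in (H1)–(H4) be given. In each of the following cases there are data on $H=\mathbb R^2$ that satisfy (H1)–(H4), with $g,S,T$ single-valued and linear, for which (2.1) has no solution.*

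(I) *Condition (2.3) fails. Here one can take $G=0$.*

(II) *Condition (2.3) holds and $\kappa\gamma\ge K$. Here $G$ can be taken single-valued and affine.*

(III) *Condition (2.3) holds and $\kappa\gamma>K$. Here $G$ can be taken with compact values and bounded range.*

*Proof.* Identify $H$ with $\mathbb C$. Let $s,t\ge0$, not both zero, and let $\beta_0,\kappa_0,n_0\in\mathbb C$ with $|\beta_0|\le\beta$ and $|\kappa_0|\le\kappa$. Define

$$\eta(u,v)=\tau e^{i\omega}(u-v),\qquad g(u)=\mu e^{i\varphi_1}u,\qquad Su=\alpha e^{-i\varphi_2}u,\qquad Tu=\beta_0u,$$

$$N(x,y)=\xi x+\zeta y+n_0,\qquad M(v,z)=\big\{m:\ t(m+\kappa_0z/\rho)=se^{i\psi}(v-\kappa_0z)\big\}.$$

The graph of $M(\cdot,z)$ consists of the points

$$(\kappa_0z+tp,\ -\kappa_0z/\rho+se^{i\psi}p),\qquad p\in\mathbb C.$$

Since $\psi-\omega=\pi/2$, the η-monotonicity inequality holds with equality. For every $\sigma'>0$ we have $t+\sigma'se^{i\psi}\ne0$, so $I+\sigma'M(\cdot,z)$ is onto. Also

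$$J_\rho^z(w)=\kappa_0z+\frac{tw}{t+\rho se^{i\psi}},$$

which gives (2.2). Thus (H1)–(H4) hold for every γ-Lipschitz continuous $G$. Problem (2.1) becomes

$$(P+t\zeta\beta_0)u+tn_0=Q\kappa_0z,\qquad z\in Gu,\tag{4.5}$$

where $P=s\mu e^{i(\psi+\varphi_1)}+tLe^{-i\varphi_2}$ and $Q=se^{i\psi}+t/\rho$. Note that

$$|P|^2=s^2\mu^2-2st\mu L\sin\Theta+t^2L^2.$$

(I) If $\Theta>\pi/2$, first increase $\delta,\nu,r$ until $\Theta=\pi/2$. This only strengthens the hypotheses, and (2.3) still fails. Take $t=1$ and $s=L\sin\Theta/\mu$, so that $|P|=L\cos\Theta\le b$. With $\beta_0=-P/\zeta$, $\kappa_0=0$ and $n_0=1$, equation (4.5) reads $1=0$.

For (II) and (III), take $(s,t)=(1,t_0)$, or $(0,1)$ if $t_0=\infty$. Then $|P|-bt=K|Q|>0$. Choose

$$\beta_0=-\beta\frac P{|P|},\qquad\kappa_0=\kappa\frac{|Q|P}{|P|Q},\qquad n_0=0,\qquad G=\frac K\kappa V,$$

where $V$ is any $(\kappa\gamma/K)$-Lipschitz continuous mapping into $CB(\mathbb C)$. Equation (4.5) reduces to $Ku=\kappa z$, that is, to $u\in Vu$.

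(II) Take $Vu=u+1$.

(III) For $0<\varepsilon<1/2$, let $h(u)=\varepsilon\min\{\varepsilon,(|u|-1+\varepsilon)_+\}$ and

$$V_\varepsilon u=\{v:\ |v|=1,\ \angle(v,u)\ge h(u)\},$$

with $V_\varepsilon0$ the unit circle. This mapping has compact values and bounded range. It has no fixed point, since $h>0$ on the unit circle.

The mapping is constant on $\{|u|<1-\varepsilon\}$. For nonzero $u,u'$ it satisfies

$$\mathcal H(V_\varepsilon u,V_\varepsilon u')\le\angle(u,u')+|h(u)-h(u')|.$$

Hence on $\{|u|>1-2\varepsilon\}$ it is locally Lipschitz continuous with constant $\ell_\varepsilon=(1-2\varepsilon)^{-1}+\varepsilon$. Subdividing segments shows that it is $\ell_\varepsilon$-Lipschitz continuous on $\mathbb C$. For small $\varepsilon$ we have $\ell_\varepsilon\le\kappa\gamma/K$, and we take $V=V_\varepsilon$. □

Theorems 4.1, 4.5 and 4.6 together give the following characterization.

**Corollary 4.7.** *Fix the constants in (H1)–(H4), and consider all real Hilbert spaces and all data satisfying these hypotheses.*

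(1) *Every such problem (2.1) is solvable if and only if (2.3) holds and $\kappa\gamma<K$.*

(2) *Every such problem with $G(H)$ bounded is solvable if and only if (2.3) holds and $\kappa\gamma\le K$.*

*Both statements remain true if (H4) is replaced by the strong monotonicity assumption of [7].*

**Remark 4.8.** The proof of [7, Theorem 4.1] requires

$$\Big(1+\frac\tau\delta\Big)\sqrt{1-2\nu+\mu^2}+\frac\tau\delta\Big(\sqrt{1-2\rho r+\rho^2L^2}+\rho b\Big)+\kappa\gamma<1.\tag{4.6}$$

(In the first factor, the statement in [7] prints $\delta\tau^{-1}$, whereas its proof uses $\tau\delta^{-1}$.) Since (4.6) guarantees solvability, Corollary 4.7 shows that it implies (2.3) and $\kappa\gamma<K$.

The converse is false. Let $\delta=\tau$, $\nu=\mu=1$ and $b=0$. Then $K^2$ is the least eigenvalue of a symmetric $2\times2$ matrix with trace $1+\rho^2L^2$ and determinant $\rho^2r^2$. Hence

$$K=\tfrac12\Big(\sqrt{1+2\rho r+\rho^2L^2}-\sqrt{1-2\rho r+\rho^2L^2}\Big).$$

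This is positive for every $\rho>0$, while (4.6) cannot hold for $\rho\ge2r/L^2$.

Moreover, $K\to r/L$ as $\rho\to\infty$. In special case (I) of Section 2, condition (2.2) does not depend on $\rho$. In special case (II), it holds for all $\rho$ with $\kappa=1$. Theorem 4.1 therefore recovers the bound $r/L$ of [16, 21] for globally Lipschitz data, with one resolvent evaluation per step.

**Remark 4.9.** The values of $T$ and $G$ need not be convex, but convexity cannot be dropped from (H4). The support function of $V_\varepsilon u$ in a unit direction $p$ is $\cos\big((h(u)-\angle(p,u))_+\big)$, which is $\varepsilon^2\ell_\varepsilon$-Lipschitz continuous in $u$. For small $\varepsilon$, the compact-valued Lipschitz mapping $Su=u-V_\varepsilon u$ is therefore relaxed $(1-\varepsilon^2\ell_\varepsilon)$-strongly monotone, and it has no zero. Take $N(x,y)=x$, $M=0$, $g=I$, $\eta(u,v)=u-v$ and $T=G=0$, with $\beta=0$ and $\gamma$ small. Then all other hypotheses of Theorem 4.1 hold, and (2.1) has no solution.
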